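# A Sharp $\sqrt{\ln T}$ Gap for Critical Intervals in Shaping Streams with Limited Buffer and Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the transmission of stored streams over a shared link during $T$ time steps, when each client has both a limited buffer and a limited link bandwidth. If either limit is absent, the optimal peak bandwidth equals the rate of a critical interval, and the lexicographically optimal smoothing algorithms of Anastasiadis, Varman, Vitter, and Yi rest on this fact. We determine how badly it fails in the general case, which they left open. In the worst case, the optimal peak exceeds the best lower bound given by any single interval by a factor of $\sqrt{\ln T}\pm O(\log\log T)$. This happens even for on/off streams over identical client links. For unions of $m\le T$ intervals, the worst-case factor is $\Theta(\min\{\sqrt{\log T},\ \log T/\log(2m)\})$. It tends to $\lceil 1/\alpha\rceil$ when $m=\lceil T^\alpha\rceil$, for fixed $0<\alpha<1$ with $1/\alpha$ not an integer. We also prove that, with numbers written in binary, deciding whether the lexicographically optimal load of a given step exceeds a threshold is P-complete. The same question is in NC if all buffers, or all client links, are unlimited.

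**Index Terms**—Data smoothing, streaming, prefetching, critical intervals, lower bounds, P-completeness.

## 1 Introduction

A server that delivers stored media can flatten its traffic by sending data to client buffers ahead of playback. Anastasiadis et al. [1] showed how to do this in a *lexicographically optimal* (*lexopt*) way for many clients that share one link. They gave one algorithm for unlimited buffers and another for unlimited client bandwidth. Both look for the time interval into which the clients force the most data per step. The rate of this *critical interval* is the optimal peak. In the first algorithm, the bandwidth limits are absorbed beforehand by *pruning* the demand of each stream.

The case with both limits was left open in [1]. It is natural to hope that the two techniques combine, so that one could prune every stream and then search for critical intervals. In this paper, we measure how far that approach can be carried.

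Let $R^*$ be the optimal peak. Let $R_m$ be the largest average rate that the clients force on any union of at most $m$ intervals, with both limits taken into account. We obtain three results:

1. The worst case of $R^*/R_1$ over instances with $T$ steps is $\sqrt{\ln T}\pm O(\log\log T)$. The bad instances need no pruning, since every client link can carry its stream without prefetching. For a fixed number $K$ of clients and unrestricted $T$, the supremum of the ratio is exactly $K$.
2. Examining several intervals at once helps very slowly. For $1\le m\le T$, the worst case of $R^*/R_m$ is $\Theta(\min\{\sqrt{\log T},\log T/\log(2m)\})$. A constant factor thus requires $T^{\Omega(1)}$ intervals. Any $m=o(T)$ still leaves a factor of at least $2-o(1)$.
3. With numbers in binary, testing the lexopt load of a step against a threshold is P-complete in the general case. It is in NC in both transmission cases solved in [1].

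Section 2 reviews related work, and Section 3 defines the problem. Section 4 constructs the bad instances. Sections 5 and 6 prove the matching bounds for single intervals and for unions. Section 7 treats parallel complexity, and Section 8 concludes.

## 2 Related Work

Salehi et al. smooth a single stream optimally [2]. Zhao and Tripathi show that critical intervals give the optimal peak for several buffered streams [3]. Yao et al. use the same notion for minimum-energy processor scheduling [4]. None of these models limits the rates of individual streams or jobs.

The general problem can be solved in polynomial time by standard flow methods, and we do not claim this as new. Create a source for each step $t$ and a node $(k,t)$ for each client and step. Arcs $t\to(k,t)$ represent client links, arcs $(k,t)\to(k,t+1)$ represent buffers, and arcs from $(k,t)$ to a sink represent demands. A lexopt schedule is then a lexicographically optimal flow in the sense of Megiddo [5] and Fujishige [6], which parametric maximum flow computes [7]. Our question is whether the much simpler structure used in [1] survives, even approximately.

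The closest results concern preemptive deadline scheduling on parallel machines, which Horn reduced to maximum flow [8]. Single-interval bounds go back to Fernández and Bussell [10] and underlie energetic reasoning [11]. They are known not to be exact. Bonifaci et al. show that an interval condition guarantees feasibility once the machines are sped up by a factor below two [12]. In our setting that would mean enlarging the client links, which we keep fixed.

Chen, Megow, and Schewior characterize the optimal number of machines by unions of arbitrarily many intervals [9, Theorem 1]. Our Lemma 2 adapts this characterization to streams. Their analysis also uses the geometric growth of nested job windows, a feature of our construction. Wen et al. describe the aggregate of storage devices with power and energy limits by exponentially many inequalities [13]. We know of no earlier work that determines the growth rate of the gap left by one interval, or by $m$ intervals, when the individual rate limits are fixed.

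Section 5 borrows the covering argument for the Hardy–Littlewood maximal function and the Calderón–Zygmund stopping rule [14]. Section 7 borrows geometrically decreasing weights from the P-completeness proof for maximum flow [15], together with the standard dual-rail encoding of circuits [16]. Hardness of maximum flow does not by itself transfer to our networks, in which every step is joined to every client and the capacity of a client link is constant over time.

**TABLE 1. Summary of Symbols**

| Symbol | Description |
|---|---|
| $K$, $T$ | number of clients and of time steps |
| $(i,j]$ | interval of steps $i+1,\dots,j$ |
| $d_k$, $\mu_k$, $\rho_k$ | demand, buffer capacity, and bandwidth of client $k$ |
| $L_k$, $U_k$ | cumulative lower and upper bounds |
| $s_k$, $s_A$ | individual and aggregate schedules |
| $f(A)$ | least amount of data that must be sent during the set $A$ |
| $R^*$ | optimal peak |
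| $R_m$ | best lower bound from at most $m$ intervals |
| $\Gamma_m(T)$ | worst case of $R^*/R_m$ |

## 3 Definition of the General Data Transmission Problem

We use the model of [1], with the notation of Table 1. We write $x^+=\max\{x,0\}$ and $s(A)=\sum_{t\in A}s(t)$.

Client $k$ has demands $d_k(1),\dots,d_k(T)\ge0$, a buffer of size $\mu_k$, and a link of bandwidth $\rho_k>0$. Put $L_k(0)=U_k(0)=0$ and, for $i\ge1$,
$$L_k(i)=d_k((0,i]),\qquad U_k(i)=L_k(i-1)+\mu_k .$$
A real-valued schedule $s_k$ with cumulative curve $X_k(i)=s_k((0,i])$ is *valid* if $X_k(T)=L_k(T)$ and, for all $i$,
$$0\le s_k(i)\le\rho_k,\qquad L_k(i)\le X_k(i)\le U_k(i).$$
We assume that every client has a valid schedule and that some demand is positive. An unlimited capacity may be replaced by any number larger than $L_k(T)$.

A collection of valid schedules is *lexopt* if the entries of $s_A=\sum_k s_k$, sorted in decreasing order, form the lexicographically smallest possible vector. Its largest entry is $R^*$.

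For a set $A$ of steps, let $f_k(A)$ be the minimum of $s_k(A)$ over valid schedules, and let $f=\sum_k f_k$. Define
$$R_m=\max\{f(A)/|A| : A\text{ is a nonempty union of at most }m\text{ intervals}\}.$$
Then $0<R_1\le R_m\le R^*$. We let $\Gamma_m(T)$ be the supremum of $R^*/R_m$ over instances with $T$ steps.

In both transmission cases of [1], $R^*=R_1$. In general, $R_1$ is the critical rate obtained after pruning both cumulative bounds, as the next lemma shows.

**Lemma 1.** *Let $L_k^p(j)=\max_{q\ge j}\{L_k(q)-\rho_k(q-j)\}$ and $U_k^p(i)=\min_{q\le i}\{U_k(q)+\rho_k(i-q)\}$. Then $f_k((i,j])=(L_k^p(j)-U_k^p(i))^+$.*

**Proof.** Every valid cumulative curve lies between $L_k^p$ and $U_k^p$, which gives the lower bound. Both curves start at zero and have increments in $[0,\rho_k]$. Put $c=\min\{U_k^p(i),L_k^p(j)\}$. The curve $\max\{L_k^p,\min\{U_k^p,c\}\}$ is valid, and it takes the values $c$ at $i$ and $L_k^p(j)$ at $j$. □

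**Lemma 2.** *Fix a lexopt schedule and a number $R$, and let $S=\{t:s_A(t)>R\}$. There is a list of intervals $W$, called windows, with rates $\rho_W>0$ and laxities $\ell_W\ge0$, such that*
$$g(A)=\sum_W\rho_W\,(|A\cap W|-\ell_W)^+$$
*satisfies $g(A)\le f(A)$ for all $A$, and $g(S)=f(S)=s_A(S)$. Each window $W$ belongs to a client that receives at its full link rate throughout $W\setminus S$.*

**Proof.** Fix a client $k$ and a step $t\in S$ with $s_k(t)>0$. Let $i<t$ be the largest index with $X_k(i)=U_k(i)$. Let $j\ge t$ be the smallest index with $X_k(j)=L_k(j)$. These exist because $0$ and $T$ qualify.

A small amount of data can be moved from $t$ to any $t'\in(i,j]$ without violating the cumulative bounds. If $t'\notin S$, the move improves $s_A$ lexicographically. Hence $s_k=\rho_k$ on $(i,j]\setminus S$.

The windows of client $k$ are the maximal intervals in the union of these intervals over all such $t$. Each window $W=(i,j]$ satisfies $s_k(W)=L_k(j)-U_k(i)$, so every valid schedule sends at least $s_k(W)$ to client $k$ during $W$.

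Set $\rho_W=\rho_k$ and $\ell_W=|W|-s_k(W)/\rho_k\ge0$. At most $\rho_k|W\setminus A|$ can be sent during $W\setminus A$, so at least $\rho_k(|A\cap W|-\ell_W)^+$ must be sent during $A\cap W$. The windows of one client are disjoint, and so $g\le f$.

For $A=S$, the schedule $s_k$ meets each of these bounds with equality, and it vanishes on the steps of $S$ outside its windows. Thus $g(S)=s_A(S)\ge f(S)$. □

Taking $R$ just below $R^*$ makes $S$ the set of peak steps. For this set, which we use in Sections 5 and 6,
$$g(S)=R^*|S|. \tag{1}$$

## 4 Streams whose Peak Is Hidden from Intervals

We build a sparse, nested set of *marked* steps on which every client must receive at nearly its full rate. Each buffer is too small to let its client avoid many marked steps. It is, however, large enough to let the client avoid the overload on any $m$ intervals.

### 4.1 The Construction

The parameters are integers $h,Z\ge2$ and $m\ge1$, and numbers $b_1,\dots,b_{h-1}\in(0,1)$. We define blocks $B_1,\dots,B_h$, where $B_j$ has $\lambda_j$ steps, of which $n_j$ are marked.

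Block $B_1$ consists of $Z$ marked steps, and $\ell_1=0$. Given $B_j$, let
$$p_j=\lceil\lambda_j/b_j\rceil,\qquad \ell_{j+1}=2mp_j .$$
A *$j$-period* is a copy of $B_j$ followed by $p_j-\lambda_j$ unmarked steps. Block $B_{j+1}$ consists of $\lceil Z(\ell_{j+1}+1)/n_j\rceil$ consecutive $j$-periods. Thus, for every $j$,
$$n_j\ge Z(\ell_j+1). \tag{2}$$

Let $T\ge3\lambda_h$. The time axis consists of $T-\lambda_h$ idle steps followed by $B_h$. Let $E_j$ be the union of all copies of $B_j$. Then $E_1\subset\dots\subset E_h$, and $E_1$ is the set of marked steps.

There are $h$ clients, with
$$\rho_1=1,\qquad\rho_{j+1}=1-b_j,\qquad\mu_j=\rho_j(\ell_j+1).$$
Client $j$ demands $\rho_j$ at each step of $E_j$ and nothing elsewhere. In particular, $s_j=d_j$ is valid.

### 4.2 Lower Bound Proof

**Lemma 3.** *This instance has $R_m\le1$ and $R^*\ge(1-1/Z)\sum_j\rho_j$.*

**Proof.** The demand of client $j+1$ during one $j$-period is
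$$\rho_{j+1}p_j\le p_j-\lambda_j, \tag{3}$$
and the right side counts the steps of the period outside $E_j$. Summing over periods and clients shows that the total demand is at most $\lambda_h$. Hence $f(A)\le|A|$ whenever $|A|\ge\lambda_h$.

Now let $A$ be a union of at most $m$ intervals with $|A|<\lambda_h$. At least $\lambda_h$ idle steps lie outside $A$. Put $q=\min\{\ell_j,|A\cap E_j|\}$. Send $\rho_j$ to client $j$ in $q$ of those idle steps, and in all steps of $E_j$ except $q$ steps of $A\cap E_j$. This is valid because
$$0\le X_j(i)-L_j(i)\le\rho_j\ell_j\le\mu_j-d_j(i)=U_j(i)-L_j(i).$$
Therefore $f_j(A)\le\rho_j(|A\cap E_j|-\ell_j)^+$.

At most $2m$ of the $j$-periods meet $A$ without lying inside it, and together they have at most $\ell_{j+1}$ steps. Applying (3) to the periods inside $A$ gives
$$f_{j+1}(A)\le|A\cap(E_{j+1}\setminus E_j)|.$$
Also $f_1(A)\le|A\cap E_1|$. Adding these bounds yields $f(A)\le|A|$.

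For the second claim, consider a copy $(i,i']$ of $B_j$. During it, client $j$ must receive at least $L_j(i')-U_j(i)\ge\rho_j\lambda_j-\mu_j$. The unmarked steps can carry at most $\rho_j(\lambda_j-n_j)$ of this amount. By (2), the marked steps carry at least $\rho_jn_j-\mu_j\ge(1-1/Z)\rho_jn_j$. Summing over copies and clients bounds the average load on $E_1$ as claimed. □

### 4.3 Instance Length

**Lemma 4.** *We have $3\lambda_h\le(11Z)^h\,m^{h-1}\prod_{i=1}^{h-1}b_i^{-(h-i+1)}$.*

**Proof.** By (2), $\lambda_{j+1}\ge n_{j+1}\ge2\lambda_j$. So $\lambda_j\ge2^j$ and $\prod_j(1+1/\lambda_j)\le e$. Put $\sigma_j=\lambda_j/n_j$. Then $\sigma_1=1$ and
$$\sigma_{j+1}=p_j/n_j\le(1+1/\lambda_j)\,\sigma_j/b_j,$$
so $\sigma_j\le e\prod_{i<j}b_i^{-1}$. Moreover,
$$n_{j+1}\le Z(2mp_j+1)+n_j\le4Zmp_j=4Zm\,\sigma_{j+1}n_j .$$
Hence $\lambda_h=\sigma_hn_h\le\sigma_hZ\prod_{j=2}^h(4Zm\,\sigma_j)$. The claim follows from $4e<11$. □

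**Theorem 1.** *For $T\ge3$ and $m\ge1$,*
$$\Gamma_m(T)\ge\sqrt{\ln T}-\ln m-\tfrac12\ln\ln T-7 .$$
*The bound holds even for $O(\log T)$ clients with a common bandwidth $\rho$ and demands in $\{0,\rho\}$.*

**Proof.** Let $c=\ln m+\ln(22\sqrt{\ln T})+2$ and $h=\lfloor2(\sqrt{\ln T}-c)\rfloor$. The claimed bound is less than $\sqrt{\ln T}-c-1$, so it is trivial if $h<2$.

Otherwise, take $Z=h$ and $b_i=1-i/h$. Comparison with integrals gives
$$\sum_{u=1}^{h-1}u\ln\frac hu\le\frac{h^2}4+\frac he,\qquad\sum_{u=1}^{h-1}\ln\frac hu\le h .$$
Lemma 4 then yields $\ln(3\lambda_h)\le h^2/4+hc\le(h/2+c)^2\le\ln T$, so the instance fits in $T$ steps. The rates add up to $(h+1)/2$. By Lemma 3,
$$R^*/R_m\ge(h-1)/2\ge\sqrt{\ln T}-c-1 .$$

Finally, split client $j$ into $h\rho_j$ equal scaled copies, each of bandwidth $1/h$. Valid schedules form a convex set, so the possible aggregates do not change. There are now $h(h+1)/2=O(\log T)$ clients. □

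**Theorem 2.** *Let $h,Z\ge2$ be integers. If $T\ge(11Z)^{2h^2}m^{h-1}$, then some instance with $h$ clients and $T$ steps has $R^*/R_m\ge(1-1/Z)^2h$. Conversely, every instance with $K$ clients has $R^*\le KR_1$.*

**Proof.** For the first claim, take $b_i=1/Z$ in Lemmas 3 and 4.

For the second, apply Lemma 2 to one client alone, with $S$ its set of peak steps. No step outside $S$ uses the full link rate, so every window lies inside $S$. Thus $g(S)$ is the sum of $g(I)$ over the maximal intervals $I$ of $S$, and it is at most $R_1|S|$. By (1), the client has a schedule with peak at most $R_1$. Add these schedules over the $K$ clients. □

## 5 A Matching Bound for Single Intervals

We now show that no instance is worse than those of Theorem 1, apart from the $O(\log\log T)$ term. We build a function $\varphi$ of small total weight around the peak set $S$. The maximal intervals of its level sets will together account for all of $g(S)$.

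### 5.1 The Construction

Let $T\ge2$, $H=\lceil\log_2T\rceil$, and $\eta=1/(4H+6)$. Extend the time axis to $(0,2^H]$. The *density* of an interval $J$ is $a(J)=|S\cap J|/|J|$.

We build a tree of intervals, called *cells*, whose root is the whole axis. A cell $Q$ is *final* if $a(Q)=0$ or $a(Q)\ge\eta$. Otherwise, we cut $Q$ into children of equal length, namely the least power of two that is at least $|S\cap Q|/(2\eta)$. This length is at most $|Q|/2$. Three properties follow:

1. Each step lies in at most $H$ nonfinal cells.
2. The densities of the children of a cell add up to at most $2\eta$.
3. Each child $Q'$ of $Q$ satisfies $2\le|Q'|<|Q|\,a(Q)/\eta$.

By the third property, a sparse cell skips many scales at once. This is the source of the square root.

Let $\varphi_1(t)$ be the largest density of a cell containing $t$. Let $\varphi_0(t)$ be the largest density of any interval containing $t$ if that density is at least $\eta$, and zero otherwise. We set $\varphi=\max\{\varphi_0,\varphi_1\}$.

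### 5.2 Upper Bound Proof

**Lemma 5.** *Every interval $W$ can be partitioned into intervals $J$ such that $\varphi\ge a(J)$ throughout each $J$, and $\sum_Ja(J)\le1$.*

**Proof.** If $a(W)\ge\eta$, use $W$ itself. Otherwise, remove from $W$ its longest prefix of density at least $\eta$, if there is one. From what remains, remove the longest suffix of density at least $\eta$, if there is one. By maximality, the remainder $V$ is nonempty, and all its prefixes and suffixes have density below $\eta$.

Each removed piece has density below $2\eta$, because adding one step takes its density below $\eta$. On each removed piece, $\varphi_0$ is at least the density of the piece.

At most two final cells meet $V$ without lying inside it. Take their intersections with $V$ as pieces. Each is a prefix or suffix of $V$, so its density is below $\eta$. Its cell either misses $S$ or has density at least $\eta$. In both cases, $\varphi_1$ is at least the density of the piece.

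Partition the rest of $V$ into the maximal cells contained in $V$. On each of them, $\varphi_1$ is at least its density. If $V$ is the root, this gives one piece of density below $\eta$. Otherwise, the parent of each such cell contains the first or last step of $V$. By Properties 1 and 2, there are at most $2H$ such parents, and these pieces have total density at most $4H\eta$.

The sum over all pieces is at most $4\eta+2\eta+4H\eta=1$. □

**Lemma 6.** *We have $\sum_t\varphi(t)\le\gamma|S|$, where $\gamma=\sqrt{\ln T}+2\ln(4H+6)+4$.*

**Proof.** For $0<y\le1$, the set $\{\varphi_0\ge y\}$ is covered by intervals of density at least $\max\{y,\eta\}$. A minimal subcover uses each step at most twice, so the set has at most $2|S|/\max\{y,\eta\}$ steps. Integrating over $y$ gives
$$\sum_t\varphi_0(t)\le2(1+\ln(1/\eta))\,|S|.$$

Let $a^-(Q)$ be the largest density of a proper ancestor of $Q$, or zero for the root. Telescoping along the tree gives
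$$\sum_t\varphi_1(t)=\sum_Q|Q|\,(a(Q)-a^-(Q))^+=\sum_{t\in S}\ \sum_{Q\ni t}\Big(1-\frac{a^-(Q)}{a(Q)}\Big)^+ .$$
It remains to bound the inner sum by $\sqrt{\ln T}+2$ for each $t\in S$. The root and the final cell containing $t$ contribute at most one each. If they coincide, we are done.

Otherwise, follow the nonfinal cells containing $t$ downward from the root. Let $c_0<c_1<\dots<c_q<\eta$ be the successive record densities, and put $\beta_u=c_{u-1}/c_u$. The remaining contribution is $\sum_{u=1}^q(1-\beta_u)$.

By Property 3, the positive numbers $\ln(\eta/a(Q))$ for these cells add up to at most $\ln2^{H-1}\le\ln T$. Since $\ln(\eta/c_j)\ge\sum_{u>j}\ln(1/\beta_u)$, we obtain
$$\sum_{u=1}^qu\ln(1/\beta_u)\le\ln T. \tag{4}$$

For $0<x\le1$, the inequality $\ln(\beta/x)\le\beta/x-1$ can be written as
$$1-\beta\le\psi(x)+x\ln(1/\beta),\qquad\psi(x)=1-x+x\ln x .$$
The function $\psi$ decreases to $\psi(1)=0$, and $\int_0^1\psi=1/4$. Apply the inequality to $\beta_u$ with $x=\min\{1,u/z\}$, where $z=2\sqrt{\ln T}$. By (4),
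$$\sum_u(1-\beta_u)\le\frac z4+\frac{\ln T}z=\sqrt{\ln T}.\qquad\square$$

**Theorem 3.** *Every instance with $T\ge2$ steps satisfies $R^*\le\gamma R_1$. Consequently,*
$$\Gamma_1(T)=\sqrt{\ln T}\pm O(\log\log T).$$

**Proof.** For $0\le y<1$, let $\mathcal I_y$ be the set of maximal intervals of $\{t\le T:\varphi(t)>y\}$. Fix a window $W$ from Lemma 2, and partition it by Lemma 5. Each piece $J$ with $a(J)>y$ lies inside a member of $\mathcal I_y$. Since $\ell_W\ge0$,
$$\sum_{I\in\mathcal I_y}(|I\cap W|-\ell_W)^+\ \ge\sum_{J:\,a(J)>y}(|J|-\ell_W).$$
The integral of the right side over $y$ is
$$\sum_Ja(J)(|J|-\ell_W)\ge|S\cap W|-\ell_W.$$
The left side is nonnegative, so its integral is at least $(|S\cap W|-\ell_W)^+$. Multiply by $\rho_W$ and sum over windows. With (1) and Lemma 6, this gives
$$R^*|S|=g(S)\le\int_0^1\sum_{I\in\mathcal I_y}g(I)\,dy\le R_1\sum_t\varphi(t)\le\gamma R_1|S| .$$
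Theorem 1 supplies the matching lower bound. □

## 6 Matching Bounds for Unions of Intervals

For large $m$, a stronger bound comes from replacing portions of $S$ by sets that have few components.

### 6.1 The Construction

Let $C$ be a nonempty set of steps, and let $\bar C$ be the smallest interval containing it. Fix an integer $N\ge1$ and $0<\varepsilon<1$, and put $q=\lceil\varepsilon N\rceil$.

Divide $C$ into groups of $q$ consecutive elements, of which the last may be smaller. Replace each group by the interval of the same size that starts at its first element. Call the union of these disjoint intervals $A_0$.

Call every $N$th element of $C$ a *marker*. For each marker, add to $A_0$ the $q-1$ nearest steps of $\bar C\setminus A_0$ at or before the marker, and the $q-1$ nearest after it. If a side has fewer, add them all. The result is $A_C$.

### 6.2 Upper Bound Proof

**Lemma 7.** *The set $A_C$ has at most $(1+2\varepsilon)|C|$ steps and is a union of at most $2|C|/(\varepsilon N)+1$ intervals. Every interval $W$ with $|C\cap W|\ge N$ satisfies $|A_C\cap W|\ge|C\cap W|$.*

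**Proof.** There are $\lceil|C|/q\rceil$ groups and at most $|C|/N$ markers. Each marker adds fewer than $2\varepsilon N$ steps, and its effect is to take the union with at most one interval. This proves the first sentence.

For the second, we may assume that $W\subseteq\bar C$. An element of $C\cap W$ stays in $W$ when its group is compacted, unless the group starts before $W$. Hence $|A_0\cap W|\ge|C\cap W|-(q-1)$.

If $W\subseteq A_C$, there is nothing to prove. Otherwise, $W$ contains both a marker and a step outside $A_C$. That marker added $q-1$ steps on the side of the missing step, and all of them lie in $W$. □

**Lemma 8.** *If $0<\varepsilon<1$ and $M=\lfloor\varepsilon^2m/5\rfloor\ge2$, then*
$$\Gamma_m(T)\le\frac{1+2\varepsilon}{1-\varepsilon}\Big(\Big\lfloor\frac{\ln T}{\ln M}\Big\rfloor+1\Big).$$

**Proof.** Classify the windows that meet the peak set $S$ by the power $N$ of $M$ with $N\le|S\cap W|<MN$. There are at most $\lfloor\ln T/\ln M\rfloor+1$ classes. Fix one, and let $Y=\lceil MN/\varepsilon\rceil\le2MN/\varepsilon$.

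Choose a residue modulo $Y$ uniformly at random. Cut $S$ after every element whose rank has that residue. Each resulting portion $C$ has at most $Y$ elements, so $A_C$ is a union of at most $4M/\varepsilon^2+1\le m$ intervals. Therefore
$$\sum_Cg(A_C)\le R_m\sum_C|A_C|\le(1+2\varepsilon)R_m|S| .$$

For a window $W$ of the class, $S\cap W$ lies in a single portion $C$ with probability at least $1-\varepsilon$. In that event, Lemma 7 shows that $W$ contributes at least as much to $g(A_C)$ as to $g(S)$. Taking expectations, the class contributes at most $\frac{1+2\varepsilon}{1-\varepsilon}R_m|S|$ to $g(S)$. Sum over the classes and use (1). □

**Theorem 4.** *Uniformly for $T\ge2$ and $1\le m\le T$,*
$$\Gamma_m(T)=\Theta\Big(\min\Big\{\sqrt{\log T},\ \frac{\log T}{\log(2m)}\Big\}\Big).$$
*If $0<\alpha<1$ is fixed, $1/\alpha$ is not an integer, and $m=\lceil T^\alpha\rceil$, then $\Gamma_m(T)\to\lceil1/\alpha\rceil$ as $T\to\infty$. If $m=o(T)$, then $\Gamma_m(T)\ge2-o(1)$.*

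**Proof.** The first upper bound follows from Theorem 3 and, for $m\ge40$, from Lemma 8 with $\varepsilon=1/2$. For the lower bound, apply Theorem 2 with $Z=2$ and the largest integer $h$ such that $2h^2\ln22+h\ln m\le\ln T$. If $h<2$, the trivial bound $\Gamma_m\ge1$ suffices.

For $m=\lceil T^\alpha\rceil$, put $h=\lceil1/\alpha\rceil$. Since $(h-1)\alpha<1$, Theorem 2 applies for every fixed $Z$ once $T$ is large. For every fixed $\varepsilon$, the last factor in Lemma 8 eventually equals $\lfloor1/\alpha\rfloor+1=h$. Let $Z\to\infty$ and $\varepsilon\to0$.

The final claim is Theorem 2 with $h=2$ and arbitrarily large $Z$. □

## 7 Parallel Complexity of Lexopt Smoothing

The *load problem* asks whether $s_A(t)>R$ in a lexopt schedule. Its input consists of an instance, a step $t$, and a threshold $R$. The demands are listed step by step, and all numbers are integers in binary.

For $S=\{t:s_A(t)>R\}$ and any set $A$, Lemma 2 gives
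$$f(A)-R|A|\le s_A(A)-R|A|\le s_A(S)-R|S|=f(S)-R|S| . \tag{5}$$
The second inequality is strict unless $S\subseteq A$. So $S$ is the smallest maximizer of $f(A)-R|A|$, and it does not depend on which lexopt schedule we choose.

### 7.1 The Construction

We reduce from the following problem, which is P-complete under logspace reductions [16]. We are given gates $1,\dots,N$, each a constant or the NOR of two earlier gates. Writing $v_j$ for the value of gate $j$, we must decide whether $v_N=1$.

The obstacle is that a window counts all the steps it passes over, so it cannot simply connect two distant steps. We therefore encode each value in a balanced pattern that later windows can cross.

Give gate $j$ four consecutive *quarters* of $w_j=N-j+1$ steps each. Number these *working steps* $1,\dots,n$ in gate order. Let $S^*$ contain the two middle quarters of gate $j$ if $v_j=1$, and the two outer quarters if $v_j=0$. Then $n-1\in S^*$ exactly when $v_N=1$.

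The *port* of the literal $v_j$ is the last step of the first quarter of gate $j$. The port of $1-v_j$ is the last step of the third quarter. We assign literals and a number $\kappa_t$ to each working step $t$:

1. In an outer quarter of a NOR gate with inputs $i,i'$, the literals are $v_i,v_{i'}$, and $\kappa_t=1/2$.
2. In a middle quarter of that gate, the literals are $1-v_i,1-v_{i'}$, and $\kappa_t=3/2$.
3. In a constant gate there are no literals. We set $\kappa_t=-1/2$ if $t\in S^*$, and $\kappa_t=1/2$ otherwise.

In all cases, $t\in S^*$ exactly when the number of true literals of $t$ exceeds $\kappa_t$.

A client of *type* $(q,t,\rho,\ell)$ has bandwidth $\rho$ and buffer $\rho(\ell+1)$. It demands $\rho$ at steps $q,\dots,t$ and nothing elsewhere. Let $\omega_t=2\cdot8^{n-t}$ and $R=2\omega_1$. For each working step $t$, create one client of type $(t-1,\,t,\,R-\kappa_t\omega_t,\,0)$. For the port $q$ of each literal of $t$, create one of type $(q,t,\omega_t,\ell_{q,t})$, where $\ell_{q,t}=\lceil(t-1-q)/2\rceil$.

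The time axis begins with $3n(n+1)$ idle steps. These are followed by a step that we number $0$, and then by the working steps.

### 7.2 Hardness Proof

For a set $A$ of working steps, define $F(A)=\sum_t\omega_tG_t(A)$, where
$$G_t(A)=\sum_q\big(|A\cap(q,t]|-\ell_{q,t}\big)^+-\kappa_t|A\cap\{t\}|$$
and $q$ ranges over the ports of the literals of $t$.

**Lemma 9.** *The set $S^*$ is the unique maximizer of $F$.*

**Proof.** Let $D(t)=|S^*\cap(0,t]|-t/2$. This function vanishes between gates, and $|D|\le w_j/2$ within gate $j$. At the port $q$ of a literal of gate $i$, it equals $-w_i/2$ if the literal is true and $w_i/2$ if it is false.

Let $t$ belong to a gate $j>i$. Since $w_j<w_i$, the difference $D(t-1)-D(q)$ is positive for a true literal and negative for a false one. Thus the literal is true exactly when $|S^*\cap(q,t-1]|\ge\ell_{q,t}$.

Now let $A\ne S^*$, and let $t$ be the first step on which they differ. By the preceding paragraph,
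$$G_t(A\cup\{t\})-G_t(A\setminus\{t\})=(\text{number of true literals of }t)-\kappa_t .$$
Correcting $A$ at $t$ therefore raises $G_t$ by at least $1/2$. It leaves earlier terms unchanged and changes each later $G_u$ by at most $2$. So $F$ rises by at least $\omega_t(1/2-2/7)>0$. □

**Lemma 10.** *In the constructed instance, $\{t:s_A(t)>R\}=S^*$.*

**Proof.** A client of type $(q,t,\rho,\ell)$ has received at most $\rho(\ell+1)$ by step $q$ and needs $\rho(t-q+1)$ by step $t$. It must therefore receive at least $\rho(|A\cap(q,t]|-\ell)^+$ during any set $A$.

Put $r=\min\{\ell,|A\cap(q,t]|\}$. Spread $\rho(r+1)$ evenly over the idle steps. Then send $\rho$ at every step of $(q,t]$ except $r$ steps of $A$. The surplus $X-L$ is nonnegative. It is at most $\rho(r+1)$ before step $q$ and at most $\rho r$ from step $q$ on, so the schedule is valid. On the working steps of $A$, it sends exactly the lower bound above.

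Consequently, $f(A)-R|A|=F(A)$ for sets of working steps. In the schedules just described, each client uses at most a fraction $1/(3n)$ of its bandwidth in an idle step, and nothing at step $0$. The bandwidths add up to less than $3nR$, so every nonworking step has load below $R$. Adding nonworking steps to a set of working steps thus strictly lowers $f(A)-R|A|$. The claim follows from (5) and Lemma 9. □

**Theorem 5.** *The load problem is P-complete under logspace reductions. It is in NC if all buffers are unlimited, and also if all client bandwidths are unlimited.*

**Proof.** Membership in P follows from the flow formulation of Section 2. The construction has $O(N^2)$ clients, $O(N^4)$ steps, and numbers of $O(N^2)$ bits. It uses only the wiring and constants of the circuit and can be written in logarithmic space. By Lemma 10, $s_A(n-1)>R$ exactly when $v_N=1$.

With unlimited buffers, $s_A$ is the slope of the upper hull of $L^p=\sum_kL_k^p$ [1, Theorem 1]. That is,
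$$s_A(t)=\min_{i<t}\max_{j\ge t}\frac{L^p(j)-L^p(i)}{j-i},$$
which can be evaluated in NC.

With unlimited bandwidth, the windows of Lemma 2 lie inside $S$. Hence $s_A(S)=\sum_If(I)$ over the maximal intervals of $S$. Consider the maximum of $\sum_I(f(I)-R|I|)$ over families of disjoint intervals. As in (5), the intervals of $S$ attain it, and every optimal family covers $S$. So $t\in S$ exactly when forbidding the intervals through $t$ lowers the maximum. Both maxima are longest paths in an acyclic graph on $0,\dots,T$, with weights obtained from Lemma 1. Repeated $(\max,+)$ squaring computes them in NC. □

## 8 Conclusions and Future Work

Critical intervals give the exact peak when clients are limited in buffer space alone or in bandwidth alone. With both limits, they can underestimate it by a factor of $(1+o(1))\sqrt{\ln T}$, and by no more. On the instances of Theorem 1, pruning the demands changes nothing, and the limited-buffer algorithm of [1] returns a peak of at most one. Any repair of that schedule that respects the client links must raise the peak by this factor.

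Although $\sqrt{\ln T}$ grows slowly, the effect appears at ordinary stream lengths. Taking $h=2$, $m=1$, $Z=10$, and $b_1=1/10$ in Section 4.1 gives two clients and $60{,}300$ steps, or about 34 minutes at 30 steps per second. By Lemma 3, this instance already has $R^*\ge1.71R_1$.

Three questions remain. Our bounds leave the second-order term of $\Gamma_1(T)$ between $-\frac12\ln\ln T$ and $2\ln\ln T$, up to additive constants. We have not determined the limit in Theorem 4 when $1/\alpha$ is an integer. Finally, Theorem 5 uses exponentially large rates and concerns parallel time, so it does not decide whether the general problem has a sequential algorithm that runs in $O(KT)$ time.

## References

[1] S.V. Anastasiadis, P. Varman, J.S. Vitter, and K. Yi, "Optimal Lexicographic Shaping of Aggregate Streaming Data," *IEEE Trans. Computers*, vol. 54, no. 4, 2005.

[2] J.D. Salehi, Z.-L. Zhang, J.F. Kurose, and D. Towsley, "Supporting Stored Video: Reducing Rate Variability and End-to-End Resource Requirements through Optimal Smoothing," *IEEE/ACM Trans. Networking*, vol. 6, no. 4, 1998.

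[3] W. Zhao and S.K. Tripathi, "Bandwidth-Efficient Continuous Media Streaming through Optimal Multiplexing," *Proc. ACM SIGMETRICS*, 1999.

[4] F. Yao, A. Demers, and S. Shenker, "A Scheduling Model for Reduced CPU Energy," *Proc. IEEE Symp. Foundations of Computer Science*, 1995.

[5] N. Megiddo, "Optimal Flows in Networks with Multiple Sources and Sinks," *Math. Programming*, vol. 7, 1974.

[6] S. Fujishige, "Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector," *Math. Operations Research*, vol. 5, no. 2, 1980.

[7] G. Gallo, M.D. Grigoriadis, and R.E. Tarjan, "A Fast Parametric Maximum Flow Algorithm and Applications," *SIAM J. Computing*, vol. 18, no. 1, 1989.

[8] W.A. Horn, "Some Simple Scheduling Algorithms," *Naval Research Logistics Quarterly*, vol. 21, 1974.

[9] L. Chen, N. Megow, and K. Schewior, "An $O(m^2\log m)$-Competitive Algorithm for Online Machine Minimization," arXiv:1506.05721, 2015.

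[10] E.B. Fernández and B. Bussell, "Bounds on the Number of Processors and Time for Multiprocessor Optimal Schedules," *IEEE Trans. Computers*, vol. 22, no. 8, 1973.

[11] P. Baptiste, C. Le Pape, and W. Nuijten, "Satisfiability Tests and Time-Bound Adjustments for Cumulative Scheduling Problems," *Annals of Operations Research*, vol. 92, 1999.

[12] V. Bonifaci, A. Marchetti-Spaccamela, and S. Stiller, "A Constant-Approximate Feasibility Test for Multiprocessor Real-Time Scheduling," *Algorithmica*, vol. 62, 2012.

[13] Y. Wen, Z. Hu, S. You, and X. Duan, "Aggregated Feasible Region of Heterogeneous Demand-Side Flexible Resources—Part I: Theoretical Derivation of the Exact Model," arXiv:2111.04963, 2021.

[14] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[15] L.M. Goldschlager, R.A. Shaw, and J. Staples, "The Maximum Flow Problem Is Log Space Complete for P," *Theoretical Computer Science*, vol. 21, 1982.

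[16] R. Greenlaw, H.J. Hoover, and W.L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*. Oxford Univ. Press, 1995.
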